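# Identifying K regression subgroups from submodels: a sharp worst-case bound on the number of feature blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

High-dimensional heterogeneity analysis becomes cheaper when the features are split into blocks and small submodels are combined. The theory of penalized fusion with model averaging assumes that one block holds every relevant feature. In this article, we determine how large the submodels must be without this assumption. We consider a linear model with at most $K$ latent subgroups. Features, membership, and error are independent, moments of order $2K$ exist, and the features satisfy no polynomial equation of degree at most $K$. The subgroup coefficients and proportions are identified by the joint distributions of the response with every $K$ blocks, together with the distributions of every $2K$ blocks of features. With at least $8K$ blocks, neither number can be reduced, even without noise. With sufficiently many blocks, the counterexamples can be arbitrarily close in total variation to the standard Gaussian design, for which $\lfloor\log_2K\rfloor+1$ blocks suffice. In one example, no weighted average of subexponentially many bounded subject-level estimates, each using $K-2$ blocks, is consistent. For fixed $K$ and sparsity, and under moment, eigenvalue, and separation conditions, the identifying summaries yield the rate $\sqrt{\log p/n}$.

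**KEYWORDS:** heterogeneity, identifiability, lower bound, mixture of regressions, model averaging

## 1 | INTRODUCTION

Patients with the same diagnosis can differ in how their outcomes depend on measured features. Supervised heterogeneity analysis describes such differences through subgroups, each with its own regression coefficients. Penalized fusion (Ma and Huang, 2017) is a flexible tool for this purpose, but it is expensive when there are many features.

He *et al.* (2020) reduce the cost by partitioning the features into blocks, conducting penalized fusion within each block, and averaging. Their theory requires that some block contain all relevant features. For a random partition into $B$ equal blocks and $s$ relevant features, this has probability at most $B^{1-s}$. It is therefore natural to ask what can be learned when every submodel may be underfitted, and how many blocks must then be analyzed together.

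For a homogeneous population, the answer is known. The normal equations involve the response with one feature at a time, and the features two at a time. This underlies regression from summary statistics (Yang *et al.*, 2012). Observing only one feature at a time is not enough (Cesa-Bianchi *et al.*, 2011).

With $K$ subgroups, the classical identifiability theory uses all features jointly (Hennig, 2000). Chaganty and Liang (2013) regress powers of the response on polynomials in the features. For linearly independent coefficient vectors, their moments involve the response with three features, and the features six at a time. Arbitrary $K$-point distributions require $2K-1$ moments (Lindsay, 1989; Wu and Yang, 2020), so the same technique leads to $2K-1$ and $4K-2$ features. Logarithmically many coordinates suffice for support recovery in several sparse mixture models (Gandikota *et al.*, 2021; Mazumdar and Pal, 2022), where the regression designs are Gaussian or chosen by the analyst. Vandermeulen and Scott (2019) obtain a sharp threshold of a similar type for mixtures with grouped observations. We are not aware of one for regression submodels with $K\ge2$ and general designs.

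In this article, we show that the exact worst-case numbers are $K$ and $2K$, provided that there are at least $8K$ blocks and the independence and moment conditions of Section 2.1 hold. Sufficiency rests on a geometric fact: two $K$-point distributions with equal moments up to order $K$ can differ only along a line, and such a difference is visible through one or two features. For necessity, we spread a two-dimensional index over many features so that any $m$ of them respond only to polynomials of degree at most $m$ in the index. This construction also gives a lower bound for averaging subject-level estimates, and it determines the order of the number of submodels that must be examined.

## 2 | METHODS

### 2.1 | Heterogeneity analysis based on submodels

Let $y$ be the response and $x\in\mathbb R^p$ the features. Consider

$$
y=x^{\mathrm T}\theta+\epsilon,\qquad x\sim\mu,\quad \theta\sim G=\sum_{k=1}^K\pi_k\delta_{\alpha_k},\quad \epsilon\sim F, \tag{1}
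$$

where $x,\theta,\epsilon$ are independent. Proportions may vanish and coefficients may coincide, so $K$ is an upper bound on the number of subgroups. The error distribution $F$ is unknown. Conditionally on the memberships, a sample from (1) follows the subject-specific regression model of He *et al.* (2020).

For a multi-index $\gamma$, write $x^\gamma=\prod_jx_j^{\gamma_j}$ and $|\gamma|=\sum_j\gamma_j$. The *moment matrix* of $x$ is $\{E(x^{\gamma+\gamma'})\}_{|\gamma|,|\gamma'|\le K}$.

**Condition C1.** $E\|x\|^{2K}+E|\epsilon|^{2K}<\infty$, and the moment matrix is positive definite.

Positive definiteness holds whenever $\mu$ has a density.

Fix a partition of the features into $B$ nonempty blocks. For $J\subset\{1,\dots,B\}$, let $x_{(J)}$ collect the features in the blocks indexed by $J$. For $0\le m\le m'$, the *summary of order $(m,m')$* consists of

- the distributions of $(y,x_{(J)})$ for all $|J|\le m$, and
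- the distributions of $x_{(J)}$ for all $|J|\le m'$.

It determines the sampling distribution of any estimator fitted to an $m$-block submodel. The choice $m'=B$ corresponds to a known design, and $m'=m$ to using the submodels alone. We say that the summary *identifies $K$ subgroups* if any two models (1) that satisfy C1 and share the summary have the same $G$.

### 2.2 | Estimation

Let $e_r=E(\epsilon^r)$, with $e_0=1$, and let $\xi=(G,e_1,\dots,e_{2K-1})$. Define

$$
M_r^G(x)=\int(x^{\mathrm T}\alpha)^r\,dG(\alpha),\qquad Q_r^\xi(x)=\sum_{j=0}^r\binom rj M_j^G(x)\,e_{r-j}.
$$

Then $Q_r^\xi(x)=E(y^r\mid x)$. Further let

$$
\mathcal I=\{(r,\gamma):1\le r\le2K-1,\ |\gamma|\le\min(r,2K-r)\},\qquad
\Psi_\mu(\xi)=\Big(\int Q_r^\xi(x)\,x^\gamma\,d\mu\Big)_{(r,\gamma)\in\mathcal I}.
$$

At the true $\xi$, the entries of $\Psi_\mu$ are $E(y^rx^\gamma)$, and each involves at most $K$ features. The map $\Psi_\mu$ depends on $\mu$ only through moments of degree at most $2K$. Given a sparsity bound $s\ge1$ and a constant $\Lambda\ge1$, proceed as follows.

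**Step 1:** Estimate $E(y^rx^\gamma)$ for $(r,\gamma)\in\mathcal I$, and collect the estimates in $\widehat b$. Also estimate $E(x^\gamma)$ for $|\gamma|\le2K$, and substitute these into $\Psi_\mu$ to obtain $\widehat\Psi$. Each estimate is a median of means from $n$ independent subjects. Different moments may use different subjects.

**Step 2:** Let $\widehat\xi$ minimize $\|\widehat\Psi(\xi)-\widehat b\|_\infty$ subject to $|e_r|\le\Lambda$, $\|\alpha_k\|\le\Lambda$, and the $\alpha_k$ being jointly supported on at most $s$ features.

**Step 3:** Assign subject $i$ to the subgroup minimizing $|y_i-x_i^{\mathrm T}\widehat\alpha_k|$. This requires only the $K$ partial scores of that subject from each block.

### 2.3 | Statistical properties

**Theorem 1.** *If $m\ge K$ and $m'\ge2K$, then the summary of order $(m,m')$ identifies $K$ subgroups. If $B\ge8K$, both inequalities are also necessary.*

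Necessity follows from a more precise statement. For orthonormal $v_1,v_2\in\mathbb R^p$, let $G_{K,\phi}$ be uniform on the regular polygon

$$
\{\cos(\phi+2\pi k/K)\,v_1+\sin(\phi+2\pi k/K)\,v_2:\ k=1,\dots,K\}.
$$

**Theorem 2.** *Let $F$ be any error distribution, including the point mass at zero. The following hold for suitable $v_1,v_2$ and sub-Gaussian designs with bounded densities.*

*(a) If $B\ge4K$, there is a design $\mu$ such that, for each $|J|\le K-1$, the distribution of $(y,x_{(J)})$ is the same under all $G_{K',\phi}$ with $K'\ge K$ and $\phi\in\mathbb R$.*

*(b) If $B\ge8K$ and $0<\phi<\pi/(2K)$, there are designs $\mu_+,\mu_-$ such that $(\mu_+,G_{K,\phi})$ and $(\mu_-,G_{K,-\phi})$ give the same distribution of $(y,x_{(J)})$ for each $|J|\le2K-1$.*

*(c) For any $\delta>0$, these designs can be taken within total variation distance $\delta$ of $N(0,I_p)$, provided that $B$ is large enough and, in (b), $\phi$ is small enough, depending only on $K$ and $\delta$.*

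Thus, even with a known design, submodels with $K-1$ blocks may determine neither the coefficients nor the number of subgroups. Part (c) should be compared with the exactly Gaussian case. The next result follows from a known halving argument (see Gandikota *et al.*, 2021) and is included for contrast.

**Proposition 1.** *Suppose that the design is known to be $N(0,I_p)$ and $B>\log_2K$. Submodels with $m$ blocks identify $K$ subgroups if and only if $m\ge\lfloor\log_2K\rfloor+1$.*

Arbitrarily overlapping submodels do not avoid the lower bound.

**Corollary 1.** *Let $p\ge4K$ and $K\le d\le p$. Consider families of feature sets $A$ with $|A|\le d$, chosen independently of the model. Let $N^*$ be the smallest size of a family for which $\mu$ and the distributions of $(y,x_A)$ identify $K$ subgroups. Then*

$$
\Big(\frac{p}{4\mathrm e\,d}\Big)^K\le N^*\le\Big(\frac{3\mathrm e\,p}{d}\Big)^K .
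$$

In comparison, guaranteeing that some submodel contains all $s\le d$ relevant features takes at least $\binom ps/\binom ds\ge(p/d)^s$ submodels. For identification, the exponent is the number of subgroups, however many features are relevant.

Averaging subject-level estimates links the submodels through the subject index, so it is not covered by Theorem 2. It is treated next.

**Theorem 3.** *Let $K\ge3$ and $B\ge4K$. Draw $n$ independent subjects from the design constructed for Theorem 2(a), with $G=G_{K,\phi}$ and any $F$. For $c=1,\dots,H$, let $\widehat\theta_{1(c)},\dots,\widehat\theta_{n(c)}\in\mathbb R^p$ be any functions of $\{y_i,x_{i(J_c)}\}_{i=1}^n$ with norms at most $\Lambda$, where $J_c$ is fixed and $|J_c|\le K-2$. Then, for any weights $\widehat\omega$ in the simplex, which may depend on the complete data,*

$$
E\,\frac1n\sum_{i=1}^n\Big\|\sum_{c=1}^H\widehat\omega_c\widehat\theta_{i(c)}-\theta_i\Big\|^2\ \ge\ \frac12-2\Lambda\sqrt{\frac{2\log H}{n}} .
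$$

The zero estimator has risk one in this example. The index $c$ can include tuning parameters and initial values. Hence the bound applies to penalized fusion with model averaging over a finite tuning grid, with any penalties and any weight criterion, when the block estimates are kept bounded.

We finally consider the estimator of Section 2.2. Define

$$
D(\xi,\xi')=\sum_{r=1}^{2K-1}\Big\{\sup_{\|x\|\le1}|M_r^G(x)-M_r^{G'}(x)|+|e_r-e_r'|\Big\}.
$$

**Condition C2.** The $\alpha_k$ have norms at most $\Lambda$ and are jointly supported on at most $s$ features. Also $E(\epsilon^{4K})\le\Lambda$ and $\max_jE(x_j^{4K})\le\Lambda$. The moment matrix of any set of at most $2s$ features has eigenvalues in $[1/\Lambda,\Lambda]$.

**Theorem 4.** *Assume C2 and let $0<\delta\le1/2$. There is $C=C(K,s,\Lambda)$ such that, if $n\ge C\log(p/\delta)$ and Step 1 uses $\lceil8\log\{(p+2)^{2K}/\delta\}\rceil$ batches, then with probability at least $1-\delta$,*

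$$
D(\widehat\xi,\xi)\le C\sqrt{\log(p/\delta)/n}.
$$

*If in addition $\min_k\pi_k\ge1/\Lambda$ and $\min_{k\ne l}\|\alpha_k-\alpha_l\|\ge1/\Lambda$, the same bound holds, after relabeling, for $\max_k(|\widehat\pi_k-\pi_k|+\|\widehat\alpha_k-\alpha_k\|)$.*

Consider the noiseless version of the example in Theorem 3, with $p$ fixed and $\delta=1/n$. Step 3 confuses subgroups $k$ and $l$ only if $|x_i^{\mathrm T}(\alpha_k-\alpha_l)|\le2\|x_i\|\max_j\|\widehat\alpha_j-\alpha_j\|$. Since $x_i$ has a density, the subject-level risk of Steps 1–3 tends to zero.

All proofs are given in the Supporting Information.

## 3 | EXAMPLES

### 3.1 | Spreading an index over many features

**Lemma 1.** *Let $m\ge0$, $q\ge2m+2$, $R>0$, and $v=q^{-1/2}(1,\dots,1)^{\mathrm T}$. Let $g^\perp$ be standard Gaussian on $v^\perp$. There are distributions $P_t$ on $\mathbb R^q$, measurable in $t\in[-R,R]$, such that $X\sim P_t$ has the following properties.*

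*(i) $X=tv+W+g^\perp$, where $W\in v^\perp$ is uniformly bounded and independent of $g^\perp$. In particular, $v^{\mathrm T}X=t$.*

*(ii) If $|A|\le m$ and $g$ is bounded and measurable, then $E\,g(X_A)$ is a polynomial in $t$ of degree at most $|A|$.*

*(iii) For fixed $m$ and $R$, the total variation distance between $X$ and $tv+g^\perp$ tends to zero as $q\to\infty$, uniformly in $t$.*

For binary vectors with a prescribed integer sum, (ii) is the symmetrization of Minsky and Papert (1969). Bogdanov *et al.* (2016) connect polynomial approximation to indistinguishability from few coordinates. We handle a real-valued sum by combining symmetrization with the classical device of additive secret sharing modulo one.

Put $q=\lfloor B/2\rfloor$ and select one feature from each of $2q$ blocks. Divide the selected features into two sets of size $q$, with normalized indicator vectors $v_1,v_2$. Let $S=S_1+\mathrm iS_2$ be a complex random variable with $|S|\le R$. Given $S$, draw the two sets independently from $P_{S_1}$ and $P_{S_2}$. All other features are independent standard Gaussian.

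Identify a complex number $\zeta$ with $\theta=\operatorname{Re}(\zeta)v_1+\operatorname{Im}(\zeta)v_2$. Model (1) becomes

$$
y=\operatorname{Re}(\bar\zeta S)+\epsilon .
$$

Under $G_{K,\phi}$, we have $\zeta=\eta e^{\mathrm i\phi}$, where $\eta$ is a uniformly distributed $K$th root of unity.

### 3.2 | Choice of the index

Let $\varrho$ have density proportional to $\varrho\exp(-\varrho^2/2)$ on $[0,R]$. Independently, let $\psi$ have density proportional to $f$ on $[-\pi,\pi)$, where $f$ has period $2\pi/K$. Set $S=\varrho e^{\mathrm i(\psi+\phi)}$.

**Example 1.** Take $m=K-1$ and $f\equiv1$. The resulting design $\mu$ does not depend on $\phi$.

**Example 2.** Take $m=2K-1$ and $0<\phi<\pi/(2K)$. With $a_\pm(\psi)=\sin(K\psi\pm K\phi)$, let

$$
f=\min(1,a_-/a_+)\ \text{ if }a_+a_->0,\qquad f=0\ \text{ otherwise}.
$$

Since $a_+a_-=\sin^2(K\psi)-\sin^2(K\phi)$, the function $f$ has positive integral. Let $\mu_+$ be the design generated by $S$, and $\mu_-$ the design generated by $\bar S$.

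## 4 | DISCUSSION

We have determined how far the assumption of a correctly specified block can be relaxed. Under C1, it can be replaced by examining the response with $K$ blocks at a time and the features $2K$ blocks at a time. With at least $8K$ blocks, no smaller numbers work for all designs. The examples do not contradict He *et al.* (2020), because their relevant features lie in different blocks.

These are worst-case statements, and special designs or coefficients can require less. Theorem 2 concerns marginal distributions and does not restrict every procedure that links records across blocks. Theorem 3 covers averaging only up to $K-2$ blocks. The bounds $4K$ and $8K$ have not been optimized. The constant in Theorem 4 is not explicit, and Step 2 is nonconvex, so we make no claim about computational efficiency. Membership probabilities that depend on the features remain to be studied.

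## SUPPORTING INFORMATION

### S1 | A stability inequality

The first lemma is a form of the Cayley–Bacharach principle (Eisenbud *et al.*, 1996). We state it in a way that survives limits and give a direct proof.

**Lemma S1.** *Let $L$ be a linear functional on the real polynomials in $\alpha$, such that $(f,g)\mapsto L(fg)$ has rank at most $2K$. Suppose that $r>K$ and that $L$ vanishes in degrees below $r$. Then $h(x)=L\{(x^{\mathrm T}\alpha)^r\}$ equals $c(v^{\mathrm T}x)^r$ for a scalar $c$ and a unit vector $v$.*

*Proof.* We may assume that $h(w)\ne0$ for some $w$. Let $\mathcal H_j$ be the homogeneous polynomials of degree $j$. Let $\rho_j$ be the rank of the form on $\mathcal H_j\times\mathcal H_{r-j}$. Since $h(w)\neq0$, each $\rho_j\ge1$.

On $\mathcal H_0\oplus\dots\oplus\mathcal H_r$, the $(i,j)$ block of the form vanishes when $i+j<r$. Reversing the column blocks gives a block triangular matrix, so $\sum_{j=0}^r\rho_j\le2K<2r$. Therefore $\rho_j=1$ for some $1\le j\le r-1$.

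Put $t_i=L\{(x^{\mathrm T}\alpha)^i(w^{\mathrm T}\alpha)^{r-i}\}$. The $2\times2$ minors of this rank-one block vanish, which gives

$$
t_0t_{a+b}=t_at_b\qquad(0\le a\le j,\ 0\le b\le r-j).
$$

Every $i\in\{2,\dots,r\}$ is such a sum $a+b$ with $a,b\ge1$. By induction, $t_i/t_0=(t_1/t_0)^i$. Thus $h(x)=t_0(t_1/t_0)^r$, and $t_1$ is linear in $x$. ∎

**Lemma S2.** *Let $\mu$ be a design on $\mathbb R^{p_0}$ whose moment matrix has eigenvalues in $[1/\Lambda,\Lambda]$. Let $\xi,\xi'$ each have at most $K$ atoms, with all atom norms and all $|e_r|,|e'_r|$ at most $\Lambda$. Then*

$$
D(\xi,\xi')\le C(p_0,K,\Lambda)\,\|\Psi_\mu(\xi)-\Psi_\mu(\xi')\|_\infty .
$$

*Proof.* For $\|x\|\le1$, the sequence $r\mapsto M_r^G(x)-M_r^{G'}(x)$ obeys a linear recurrence of order $2K$. Its characteristic roots are $x^{\mathrm T}\alpha_k$ and $x^{\mathrm T}\alpha_k'$, which are bounded by $\Lambda$. Its first $2K$ terms are bounded by $D(\xi,\xi')$. Powers of linear forms span the polynomials, so for every polynomial $f$,

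$$
\Big|\int f\,d(G-G')\Big|\le C_f\,D(\xi,\xi'). \tag{S1}
$$

Here $C_f$ depends only on $p_0,K,\Lambda$ and bounds on the degree and coefficients of $f$.

Suppose that the lemma fails. Then there are $\mu_\nu,\xi_\nu,\xi_\nu'$ with $D_\nu=D(\xi_\nu,\xi_\nu')>0$ and

$$
\|\Psi_{\mu_\nu}(\xi_\nu)-\Psi_{\mu_\nu}(\xi_\nu')\|_\infty/D_\nu\to0 .
$$

By (S1) and a diagonal argument, we may pass to a subsequence along which the limits

$$
L(f)=\lim_\nu D_\nu^{-1}\int f\,d(G_\nu-G_\nu'),\qquad c_r=\lim_\nu D_\nu^{-1}(e_{\nu r}-e'_{\nu r})
$$

exist for all $f$ and $r\le2K-1$. Each $G_\nu-G_\nu'$ has at most $2K$ atoms. Minors pass to the limit, so the form $L(fg)$ has rank at most $2K$. Also $L(1)=0$.

Let $h_r(x)=L\{(x^{\mathrm T}\alpha)^r\}$. By the normalization, $(h_r,c_r)\ne(0,0)$ for some $1\le r\le2K-1$. Take the smallest such $r$. Then $L$ vanishes in degrees below $r$. In the expansion

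$$
Q_r^\xi-Q_r^{\xi'}=\sum_{j=0}^r\binom rj\big\{(M_j^G-M_j^{G'})e_{r-j}+M_j^{G'}(e_{r-j}-e'_{r-j})\big\},
$$

all differences of order below $r$ are $o(D_\nu)$. Hence $(Q_r^{\xi_\nu}-Q_r^{\xi'_\nu})/D_\nu\to h_r+c_r$ coefficientwise.

Write $E_\nu$ for expectation under $\mu_\nu$. Its moments of degree at most $2K$ are bounded by $\Lambda$. It follows that

$$
E_\nu\{(h_r+c_r)\,g_\nu\}\to0 \tag{S2}
$$

for any polynomials $g_\nu$ with bounded coefficients and degrees at most $\min(r,2K-r)$.

*Case $r\le K$.* Take $g_\nu=h_r+c_r$. This is a fixed nonzero polynomial of degree at most $K$, so (S2) contradicts the lower eigenvalue bound.

*Case $r>K$.* By Lemma S1, $h_r=c(v^{\mathrm T}x)^r$. Let $j=1$ if $r$ is odd and $j=2$ if $r$ is even. In both cases, $j\le\min(r,2K-r)\le K$. Put $u=(v^{\mathrm T}x)^j$ and $k=r/j$, so that $h_r=cu^k$.

Either $k$ is odd or $u\ge0$. Thus, for an independent copy $u'$, we have $(u^k-u'^k)(u-u')\ge2^{1-k}|u-u'|^{k+1}$. Jensen's inequality gives

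$$
\operatorname{Cov}_\nu(u^k,u)\ge2^{-k}\{2\operatorname{Var}_\nu(u)\}^{(k+1)/2}.
$$

The eigenvalue bound keeps the right side away from zero. Taking $g_\nu=u-E_\nu u$ in (S2) gives $c=0$. Taking $g_\nu=1$ then gives $c_r=0$, a contradiction. ∎

### S2 | Proof of sufficiency in Theorem 1

Let two models satisfy C1 and share a summary with $m\ge K$ and $m'\ge2K$. Their feature moments agree up to degree $2K$, so $\Psi_\mu=\Psi_{\mu'}$ as maps. Their moments $E(y^rx^\gamma)$ agree on $\mathcal I$, so $\Psi_\mu(\xi)=\Psi_\mu(\xi')$.

Lemma S2, with $\Lambda$ large enough, gives $D(\xi,\xi')=0$. Hence $G-G'$ annihilates all polynomials of degree at most $2K-1$. Its support has at most $2K$ points. For any one of them, some product of at most $2K-1$ affine functions vanishes at all the others but not at that point. Therefore $G=G'$. ∎

### S3 | Proof of Lemma 1

Put $\ell=2m+1$ and

$$
\kappa=\frac{2R\sqrt q}{q-\ell},\qquad \tau=\frac{q+\ell}2+\frac{t\sqrt q}{\kappa}\in[\ell,q].
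$$

Let $U_1,\dots,U_{\ell-1}$ be independent and uniform on $[0,1)$. Let $U_\ell$ be the fractional part of $\tau-\sum_{j<\ell}U_j$, and set $U_j=0$ for $\ell<j\le q$. Whatever the value of $\tau$, any $\ell-1$ of $U_1,\dots,U_\ell$ are independent and uniform.

The number $N=\tau-\sum_jU_j$ is an integer in $[0,q]$. Given $U$, let $V$ be the indicator vector of a uniformly chosen $N$-subset of $\{1,\dots,q\}$. With $g^\perp$ independent of $(U,V)$, define

$$
X=\kappa\Big(U+V-\frac{q+\ell}{2q}\mathbf 1\Big)+g^\perp .
$$

*(i)* The coordinates of $U+V$ sum to $\tau$, so $v^{\mathrm T}X=t$. Take $W=\kappa\Pi(U+V)$, where $\Pi$ is the projection onto $v^\perp$.

*(ii)* The distribution of $g^\perp$ does not depend on $t$, so it suffices to treat $(U+V)_A$. Let $a=|A|\le m$, and let $w\in\{0,1\}^A$ have $k$ ones. In falling factorial notation,

$$
P(V_A=w\mid U)=\frac{(N)_k\,(q-N)_{a-k}}{(q)_a}.
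$$

This is a polynomial of degree $a$ in $N=\tau-\sum_jU_j$. Expanding it expresses $E\,g\{(U+V)_A\}$ as a fixed linear combination of the terms

$$
\tau^j\,E\{g(U_A+w)\,U^\gamma\},\qquad j+|\gamma|\le a .
$$

Each expectation involves at most $2a\le\ell-1$ of $U_1,\dots,U_\ell$, so it does not depend on $\tau$. Since $\tau$ is affine in $t$, (ii) follows.

*(iii)* Condition on $U$. Because of the Gaussian term, removing the shift $\kappa\Pi U$ changes the distribution by at most $\kappa\sqrt\ell/2$ in total variation. Let $V'$ be a conditionally independent copy of $V$. The chi-squared divergence of $\kappa\Pi V+g^\perp$ from $g^\perp$ is

$$
E\exp\{\kappa^2(V^{\mathrm T}V'-N^2/q)\}-1 .
$$

The variable $V^{\mathrm T}V'$ is hypergeometric with $N$ draws and mean $N^2/q$. By the comparison with sampling with replacement in Hoeffding (1963, Theorem 4), its centered moment generating function at $\lambda$ is at most $\exp(\lambda^2N/8)$. The required distance is therefore at most

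$$
\tfrac12\kappa\sqrt\ell+\tfrac12\{\exp(\kappa^4q/8)-1\}^{1/2}.
$$

This tends to zero because $\kappa=O(q^{-1/2})$. ∎

### S4 | Proofs of Theorem 2, necessity in Theorem 1, and Corollary 1

In both examples, $S$ is bounded and has a bounded density. Given $S$, the component of $x$ orthogonal to $v_1,v_2$ is a standard Gaussian vector plus an independent bounded vector. Hence the designs are sub-Gaussian and have bounded densities.

Let $A$ be any feature set containing at most $m$ selected features. By Lemma 1(ii) and Lagrange interpolation, a marginal of $P_t$ on $a\le m$ coordinates is a polynomial in $t$ of degree at most $a$, with signed measures as coefficients. Multiplying the marginals of $P_{S_1}$ and $P_{S_2}$ shows that, for bounded measurable $g_1$,

$$
E\{g_1(x_A)\mid S\}\ \text{ is a polynomial in }(S,\bar S)\text{ of total degree at most }m. \tag{S3}
$$

Its coefficients do not depend on the distribution of $S$. Given $S$, the features are independent of $(\zeta,\epsilon)$. Consequently the distribution of $(y,x_A)$ is determined by the numbers $E\{S^j\bar S^kg(y)\}$, for $j+k\le m$ and bounded real $g$.

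Since $f$ has period $2\pi/K$, the variable $\bar\eta S$ is distributed as $S$ and is independent of $\eta$. Thus

$$
(S,\zeta,y)\overset d=\big(\eta\varrho e^{\mathrm i(\psi+\phi)},\ \eta e^{\mathrm i\phi},\ \varrho\cos\psi+\epsilon\big), \tag{S4}
$$

where $\eta,\varrho,\psi,\epsilon$ are independent. It follows that

$$
E\{S^j\bar S^kg(y)\}=E(\eta^{j-k})\;E\big\{\varrho^{j+k}e^{\mathrm i(j-k)(\psi+\phi)}g(\varrho\cos\psi+\epsilon)\big\}. \tag{S5}
$$

The first factor is zero unless $K$ divides $j-k$.

*Part (a).* In Example 1, $j+k\le K-1$, so only $j=k$ contributes. The value is then $E\{\varrho^{2j}g(\varrho\cos\psi+\epsilon)\}$, which does not involve $\phi$. The same calculation applies when $\eta$ is a uniform $K'$th root of unity with $K'\ge K$.

*Part (b).* In Example 2, replacing $(S,\zeta)$ by $(\bar S,\bar\zeta)$ turns the first model into the second and leaves $y$ unchanged. It conjugates (S5), so it suffices to show that (S5) is real.

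Since $j+k\le2K-1$, only $j-k\in\{0,\pm K\}$ contributes. The case $j=k$ is real. For $j-k=\pm K$, the imaginary part is proportional to

$$
E\Big\{\varrho^{j+k}\int_{-\pi}^{\pi}a_+(\psi)f(\psi)\,g(\varrho\cos\psi+\epsilon)\,d\psi\Big\}.
$$

By construction,

$$
a_+f=\operatorname{sign}(a_+)\min(|a_+|,|a_-|)\,1\{a_+a_->0\}.
$$

Since $a_\pm(-\psi)=-a_\mp(\psi)$, this function is odd. The other factor is even in $\psi$, so the integral vanishes.

*Part (c).* In Example 2, $0\le f\le1$ and $f\to1$ almost everywhere as $\phi\to0$. So in either example, choosing $R$ large and, if needed, $\phi$ small brings $S$ and $\bar S$ within $\delta/2$ of $N(0,I_2)$ in total variation.

Now choose $q$ large enough that the distance in Lemma 1(iii) is at most $\delta/4$. Replacing both $P_{S_1}$ and $P_{S_2}$ by their Gaussian counterparts costs at most $\delta/2$. Replacing $S$ by a standard Gaussian vector then costs at most $\delta/2$ and produces $N(0,I_p)$. ∎

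*Necessity in Theorem 1.* Take $\epsilon=0$. If $m\le K-1$, use part (a) with $G_{K,0}\ne G_{K,\pi/K}$. If $m'\le2K-1$, use part (b), where $G_{K,\phi}\ne G_{K,-\phi}$. ∎

*Proof of Corollary 1.* Select $4K$ features uniformly at random. A set of size at most $d$ contains $K$ or more of them with probability at most $\binom{4K}K(d/p)^K\le(4\mathrm e d/p)^K$. If a family has fewer than $\{p/(4\mathrm ed)\}^K$ members, some selection meets every member in at most $K-1$ features. Build Example 1 on this selection, with $q=2K$. The proof of part (a) shows that the family fails to identify $G$.

For the upper bound, split the features into $B=\lceil p/\lfloor d/K\rfloor\rceil$ blocks of size at most $\lfloor d/K\rfloor$. Then $K\le B\le3Kp/d$. By Theorem 1, the $\binom BK\le(3\mathrm ep/d)^K$ unions of $K$ blocks suffice. ∎

### S5 | Proof of Proposition 1

Under the standard Gaussian design,

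$$
Ee^{\mathrm iw^{\mathrm T}x+\mathrm ity}=E(e^{\mathrm it\epsilon})\,e^{-\|w\|^2/2}\sum_k\pi_ke^{-t^2\|\alpha_k\|^2/2}e^{-tw^{\mathrm T}\alpha_k}.
$$

Consider two models with the same $m$-block submodels. Fix $t\ne0$ at which both error characteristic functions are nonzero. Reweight $G$ and $G'$ by $\exp(-t^2\|\alpha\|^2/2)$ and normalize them. Dividing the display by its value at $w=0$ shows that the reweighted distributions have equal marginals on any $m$ coordinates.

Suppose that $K<2^m$ and that their difference is nonzero. It has fewer than $2^{m+1}$ atoms. While several atoms remain, choose a coordinate on which they disagree, and retain those with its least frequent value. Each step at least halves their number, so at most $m$ coordinates isolate one atom. This contradicts the equality of marginals. Hence $G=G'$.

If $2^m\le K$, select $m+1$ features from different blocks. Let their coefficients be uniform on the sign vectors with product $+1$ in one model and product $-1$ in the other. Each model has $2^m$ subgroups. Any $m$-block submodel omits a selected feature. Changing the sign of that feature and of its coefficient exchanges the models and preserves $(y,x_{(J)})$. ∎

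### S6 | Proof of Theorem 3

Let $T$ be the component of $\zeta$ orthogonal to $S$ in the plane, identified with a vector in the span of $v_1,v_2$. In representation (S4),

$$
T=-\mathrm i\sin(\psi)\,\eta e^{\mathrm i(\psi+\phi)},\qquad \langle T,\theta\rangle=\|T\|^2=\sin^2\psi .
$$

For $j+k\le K-2$ and bounded $g$,

$$
E\{TS^j\bar S^kg(y)\}=-\mathrm i\,E(\eta^{j-k+1})\,E\big\{\varrho^{j+k}\sin(\psi)\,e^{\mathrm i(j-k+1)(\psi+\phi)}g(\varrho\cos\psi+\epsilon)\big\}.
$$

Since $|j-k+1|\le K-1$, the first expectation vanishes unless $j-k+1=0$. In that case the second vanishes, because $\psi$ is uniform and the integrand is odd. Together with (S3), this gives

$$
E(T\mid y,x_{(J)})=0\qquad\text{for }|J|\le K-2 .
$$

Let $Z_c=n^{-1}\sum_i\langle T_i,\widehat\theta_{i(c)}\rangle$. Given the data used by candidate $c$, the summands are independent, centered, and bounded by $\Lambda$. Hoeffding's lemma gives $Ee^{\lambda Z_c}\le\exp\{\lambda^2\Lambda^2/(2n)\}$, and hence

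$$
E\max_cZ_c\le\Lambda\sqrt{2\log H/n}.
$$

For any vector $u$,

$$
\|\theta_i-u\|^2\ge2\langle T_i,\theta_i-u\rangle-\|T_i\|^2=\|T_i\|^2-2\langle T_i,u\rangle .
$$

Take $u=\sum_c\widehat\omega_c\widehat\theta_{i(c)}$ and average over $i$. The result follows from $E\|T_i\|^2=1/2$ and $\sum_c\widehat\omega_cZ_c\le\max_cZ_c$. ∎

### S7 | Proof of Theorem 4

All constants below depend only on $K,s,\Lambda$.

Step 1 estimates at most $(p+2)^{2K}$ moments. By C2 and Hölder's inequality, the corresponding monomials have bounded variances. Let $n_0$ be the number of batches, each of size $\lfloor n/n_0\rfloor$. By Chebyshev's inequality, a batch mean has error above $C\sqrt{n_0/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-n_0/8)$. Thus, with probability at least $1-\delta$, all errors are at most $\varepsilon_n=C\sqrt{\log(p/\delta)/n}$.

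For feasible parameters, the coefficients of $Q_r$ have bounded $\ell_1$ norm. On the above event, $\|\widehat\Psi-\Psi_\mu\|_\infty\le C\varepsilon_n$ uniformly over the feasible set. The true $\xi$ is feasible, so

$$
\|\Psi_\mu(\widehat\xi)-\Psi_\mu(\xi)\|_\infty\le C\varepsilon_n .
$$

Apply Lemma S2 to a set of at most $2s$ features containing both supports. This gives $D=D(\widehat\xi,\xi)\le C\varepsilon_n$.

For the second assertion, we use a standard interpolation argument on the same features. Partition the atoms of $\widehat G$ into sets $\mathcal V_k$ according to the nearest $\alpha_k$. Applying (S1) to $\prod_k\|\alpha-\alpha_k\|^2$ and using the separation gives

$$
\sum_k\int_{\mathcal V_k}\|\alpha-\alpha_k\|^2\,d\widehat G\le CD .
$$

Therefore, for any polynomial $g$ of degree at most $2K-1$ with bounded coefficients, Taylor's formula and (S1) yield

$$
\Big|\sum_k\Big[\{\widehat G(\mathcal V_k)-\pi_k\}\,g(\alpha_k)+\nabla g(\alpha_k)^{\mathrm T}\int_{\mathcal V_k}(\alpha-\alpha_k)\,d\widehat G\Big]\Big|\le CD .
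$$

Let $g_k(\alpha)=\prod_{l\ne k}\|\alpha-\alpha_l\|^2$. Taking $g$ to be each coordinate of $(\alpha-\alpha_k)g_k(\alpha)$ gives $\|\int_{\mathcal V_k}(\alpha-\alpha_k)\,d\widehat G\|\le CD$. Taking $g=g_k$ then gives $|\widehat G(\mathcal V_k)-\pi_k|\le CD$.

If $CD\le1/(2\Lambda)$, every $\mathcal V_k$ has mass at least $1/(2\Lambda)$. Each then contains exactly one of the at most $K$ estimated atoms, and the assertion follows. Otherwise it follows from the boundedness of the parameters, after enlarging $C$. ∎
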